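# Merged Maxway CRT: The Optimal Adjustment Error in One-Parameter Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maxway conditional randomization test (CRT) of Li and Liu (2023) tests $X\perp Y\mid Z$ by resampling $X$ given a summary $V$ of $Z$. Uniformly over test statistics, its type-I error inflation is at most a doubly robust product plus the error of a fitted model for $X\mid V$. With $n$ test observations and regression error $\varepsilon$, the last term has order $\sqrt n\,\varepsilon$, so the test is only "almost" doubly robust. We study how far this term can be reduced by learning a new summary from $N$ auxiliary observations that carry the outcome or a surrogate.

For binary $X$ and $Y$ with probabilities bounded away from 0 and 1, we replace $\varepsilon$ by $\varepsilon^2+N^{-2/5}$, where $\varepsilon$ bounds the $L^4$ errors of two pilot regressions. For smooth one-parameter families, such as the Gaussian location and Poisson families, the same holds for sup-norm errors, up to an arbitrarily small power of $N$. Over discrete classes and Hölder classes of order at most two, we prove that no summary and resampling distribution beat $\min\{\varepsilon,\varepsilon^2+N^{-2/5}\}$ uniformly over statistics. In the discrete class, no gain in rate is possible without outcome data. The exponent $2/5$ fails for categorical outcomes with sufficiently many levels.

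## 1 Introduction

The model-X CRT (Candès et al., 2018) is valid for every test statistic when the law of $X\mid Z$ is known. If that law is estimated, the estimation error enters the worst-case type-I error at first order (Berrett et al., 2020). Li and Liu (2023) use information about $Y$ to make the high-dimensional part of this error second order. One first-order term remains, from the final regression on a summary of $Z$. This paper asks whether information about $Y$ can remove that term as well.

### 1.1 Background

We observe $n$ i.i.d. copies of $(X,Y,Z)$, written $(\mathbf x,\mathbf y,\mathbf Z)$, and test $X\perp Y\mid Z$. Let $V=(g(Z),h(Z))$ be a fixed summary. The Maxway CRT draws $M$ copies of $\mathbf x$ with independent coordinates from a fitted law $\rho(\cdot\mid V_i)$. It then ranks $T(\mathbf y,\mathbf x,\mathbf V)$ among the values of $T$ on the copies. We fix $\alpha\in(0,1)$ with $\alpha(M+1)$ an integer and break ties at random.

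In averaged form, Theorem 2 of Li and Liu states that under the null, for every $T$,

$$\mathbb P(\text{reject})\le\alpha+2\,\mathbb E[\Delta_x\Delta_y]+\mathbb E[\Delta_{x|g,h}].\tag{1}$$

Here $\Delta_x$ is the total variation distance between the laws of $\mathbf x\mid\mathbf Z$ and $\mathbf x\mid\mathbf V$, and $\Delta_y$ is its analogue for $\mathbf y$. The *adjustment error* $\Delta_{x|g,h}$ is the distance between the true and fitted laws of $\mathbf x\mid\mathbf V$.

We work in their surrogate-assisted setting. There are $N$ further independent copies of $(X,S,Z)$, where $S$ is a surrogate for $Y$, possibly $Y$ itself. A *rule* uses these data to choose a summary $W$ of $Z$ and a law $\rho(\cdot\mid W)$. The test is then run with $W$ in place of $V$. The summary may be randomized, which amounts to appending an independent uniform variable to $Z$. The *inflation* of a rule is

$$\mathcal I=\mathbb E\Big[\sup_T\ \mathbb P(\text{reject}\mid\text{fitted rule})-\alpha\Big].$$

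This is the quantity that (1) controls when $W=V$.

### 1.2 Our contribution

Suppose that $X\mid V$ and $Y\mid V$ belong to smooth one-parameter families, and that the regressions on $V$ can be learned at rate $\varepsilon$. For the discrete and Hölder classes of Section 3.2, we show that the smallest achievable worst-case inflation has order

$$\min\{1,\sqrt n\,\varepsilon_\star\},\qquad \varepsilon_\star=\min\{\varepsilon,\ \varepsilon^2+N^{-2/5}\}.\tag{2}$$

This holds up to constants for binary variables, and up to a factor $N^\eta$, for any $\eta>0$, in general. So the regression error can be squared, but only down to a floor of $N^{-2/5}$.

The upper bounds accept black-box pilot regressions and leave the product term of (1) unchanged. They assume no relation between the two regression functions. The lower bounds cover all rules, including those with continuous summaries. We also show that product-type bounds cannot certify (2), and that (2) does not extend to all categorical outcomes.

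### 1.3 Related work

The bounds of Berrett et al. (2020), Li and Liu (2023) and Zhang, Chen and Leng (2026) hold for every statistic and are first order in the error of the resampling law. Niu et al. (2024) and Zhang et al. (2024) obtain asymptotic second-order guarantees for particular statistics. Our bounds are uniform over statistics and second order in the pilot errors. Permuting within bins (Kim et al., 2022) needs no fitted law and is a different scheme; see Section 4.

Stratification on a score goes back to Cochran (1968), and Kang and Schafer (2007) discuss crossing two scores. The closest earlier idea is the deconfounding score of D'Amour and Franks (2021). They observe that a summary removes bias when a conditional covariance of the two regression functions vanishes, and they solve this condition for Gaussian covariates. Thams and Lundborg (2026) study the corresponding bias in conditional independence testing. We need approximate independence of entire conditional laws, for an arbitrary covariate distribution, and we determine the cost of learning it.

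Two of our devices are standard: the one-step correction (Chernozhukov et al., 2018) and lower bounds from aligned random bumps (Robins et al., 2009). The general upper bound uses the theorem of Marcus and Tardos (2004).

## 2 Method

### 2.1 Motivation: binary variables

Let $X$ and $Y$ be binary and independent given $V$, with conditional means $u(V)$ and $v(V)$. Within a stratum, their dependence is measured by $\operatorname{Cov}(u,v)$. Fitting $\rho$ on $K$ strata costs about $\sqrt{K/N}$. A grid on $(u,v)$ with $K$ cells guarantees a covariance of order $1/K$, and balancing the two errors gives $N^{-1/3}$.

To do better, write

$$4\operatorname{Cov}(u,v)=\operatorname{Var}(u+v)-\operatorname{Var}(u-v).\tag{3}$$

With $K$ bins of $u-v$, every covariance is at least $-O(K^{-2})$. With $K$ bins of $u+v$, every covariance is at most $O(K^{-2})$. A stratum of positive covariance can be mixed with one of negative covariance so that the covariance vanishes. This suggests an error of $K^{-2}+\sqrt{K/N}$, whose minimum has order $N^{-2/5}$.

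### 2.2 The merged Maxway CRT

Call a family of densities $f_t$, indexed by a compact interval, *smooth* if there is a function $0<f_*\le\inf_t f_t$ such that $t\mapsto f_t/\sqrt{f_*}$ is infinitely differentiable into $L^2$. Call it *affine* if, in addition, $f_t$ is affine in $t$.

**Assumption 1.** The functions $u(V)=\mathbb E[X\mid V]$ and $v(V)=\mathbb E[S\mid V]$ take values in $[0,1]$, and $\mathbb E[e^{|X|}+e^{|S|}\mid V]\le C_0$. Moreover, $X\mid V\sim F_{u(V)}$ and $Y\mid V\sim G_{v(V)}$ for smooth families $F$ and $G$. The family $(F_t)_{t\in[0,1]}$ is known, and $F_t$ has mean $t$. The family $G$ is indexed by a subinterval of $[0,1]$ and may be unknown.

After rescaling, this covers the binomial, Poisson and Gaussian location families, with means in a compact part of the interior of their range.

For binary $X$ and $Y$, suppose that the conditional probabilities lie in a known compact subinterval of $(0,1)$. Suppose also that $S\in[0,1]$ satisfies $S\perp Z\mid Y$ and $\mathbb E[S\mid Y=1]\ne\mathbb E[S\mid Y=0]$. Then $v$ is an invertible affine function of $\mathbb P(Y=1\mid V)$, so Assumption 1 holds with affine families.

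We use half of the auxiliary data to fit pilot estimates $\hat u(V),\hat v(V)\in[0,1]$, and put

$$\zeta=(\hat u-u)^2+(\hat v-v)^2.$$

A *weight* is a function $a(V)\in[0,1]$. Finitely many weights $a_w$ that sum to one, called *strata*, define a summary by $\mathbb P(W=w\mid Z)=a_w(V)$.

Let $\phi(u,v)$ list the monomials $u^iv^l$ with $0\le i\le2$ and $0\le l\le q$. For now, $q=1$. Define

$$\Phi=\phi(\hat u,\hat v)+\nabla\phi(\hat u,\hat v)\,(X-\hat u,\ S-\hat v)^\top .$$

On a batch of fresh data, let $\hat p(a)$ and $\hat m(a)$ be the averages of $a(V)$ and $a(V)\Phi$. Let $\hat\mu(a)$ be $\hat m(a)/\hat p(a)$ with coordinates clipped to $[0,1]$, or zero if $\hat p(a)=0$. The estimated covariance is $\hat c=\hat\mu_{uv}-\hat\mu_u\hat\mu_v$. It is unchanged when the weight is multiplied by a positive constant.

**Algorithm 1 (The merged Maxway CRT).**

Set $K=N^{1/5}$, $J=\lceil4\log_2K\rceil$ and $r_0=1$. For $j=0,\dots,J-1$, put $K_j=\lceil2^{-j/8}K\rceil$, take a fresh batch of size $N_j=\lfloor2^{-j/16}N/50\rfloor$, and do the following.

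1. Form *plus pieces* $\frac12r_j\mathbf 1\{\hat u-\hat v\in I\}$, where $I$ runs over a partition of $[-1,1]$ into $K_j$ equal intervals. Form *minus pieces* in the same way from $\hat u+\hat v\in[0,2]$.
2. Output as a stratum each plus piece with $\hat c\le0$ and each minus piece with $\hat c\ge0$.
3. While a plus piece $a$ and a minus piece $a'$ remain, choose $\theta,\theta'\in[0,1]$ with $\max(\theta,\theta')=1$ and $\hat c(\theta a+\theta'a')=0$. Output $\theta a+\theta'a'$. Replace the two pieces by $(1-\theta)a$ and $(1-\theta')a'$, dropping any that is exhausted.
4. Let $r_{j+1}$ be the sum of the remaining pieces.

For each output stratum set $t_w=\hat\mu_u(a_w)$, computed on the batch of its round. Output $r_J$ as a last stratum, with $t_w=0$. Run the Maxway CRT with summary $W$ and $\rho(\cdot\mid w)=F_{t_w}$.

## 3 Robustness of the merged Maxway CRT

Constants $c,C>0$ may depend on $\alpha$, the families, $C_0$ and the Hölder parameters below. They do not depend on $n$, $N$, $M$ or the number of values of $V$. Proofs are in the Appendix.

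### 3.1 Bounds on type-I error inflation

**Theorem 1 (Type-I error bound: affine families).** Under the null and Assumption 1, suppose that both families are affine and $\mathbb E\zeta^2\le\sigma^4$. Then Algorithm 1 satisfies

$$\mathcal I\le2\,\mathbb E[\Delta_x\Delta_y]+C\sqrt n\,\big(\sigma^2+N^{-2/5}\big).$$

The terms $\Delta_x$ and $\Delta_y$ still refer to the original summary $V$. The merged summary may be far from sufficient for either variable.

For Gaussian or Poisson variables, zero covariance does not give independence, and (3) is not enough. We instead take narrow strata and add small amounts of mass from farther away, chosen to cancel many moments at once.

**Theorem 2 (Type-I error bound: smooth families).** Under the null and Assumption 1, suppose that $\|\zeta\|_\infty\le\sigma^2$ with probability at least $1-1/N$, for a known $\sigma>0$. For every $\eta\in(0,1)$, the rule of Appendix A.3 satisfies

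$$\mathcal I\le2\,\mathbb E[\Delta_x\Delta_y]+C_\eta\sqrt n\,\big(\sigma^2+N^{-2/5}\big)^{1-\eta}.$$

### 3.2 A lower bound

We now consider the most favorable case. Let $Z=V$, so that $\Delta_x=\Delta_y=0$, and let $S=Y$. Fix smooth families $F$ and $G$ that are indexed by their means in $[0,1]$ and satisfy the tail bound of Assumption 1. Consider two classes of null laws.

* **Discrete class.** Here $V\in\{1,\dots,L\}$ with $L\le N$, and each value has probability zero or at least $1/L$. The functions $u,v$ are arbitrary. Put $\varepsilon=\sqrt{L/N}$.
* **Hölder class.** Here $V$ is uniform on $[0,1]^d$, and $u,v$ lie in the Hölder ball of order $s\in(0,2]$ and radius 2. Put $\varepsilon=N^{-s/(2s+d)}$.

**Theorem 3 (Lower bound).** In either class, every rule has

$$\sup\mathcal I\ge c\min\{1,\sqrt n\,\varepsilon_\star\},$$

where the supremum is over the class and $\varepsilon_\star$ is given by (2). The stronger bound $c\min\{1,\sqrt n\,\varepsilon\}$ holds for rules with $W=V$. In the discrete class it also holds for all rules that ignore $S$.

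**Corollary 1 (Minimax inflation).** In either class, $\inf_{\text{rules}}\sup\mathcal I\asymp\min\{1,\sqrt n\,\varepsilon_\star\}$ when the families are affine. For smooth families, the same holds up to a factor $C_\eta N^\eta$, for every $\eta>0$.

**Convergence rate example.** For binary variables in the discrete class, the worst-case inflation has order $\sqrt n$ times the rate below, truncated at one.

| Number of values of $V$ | Best rule with $W=V$, or without $S$ | Best rule |
|---|---|---|
| $L\le N^{1/5}$ | $\sqrt{L/N}$ | $\sqrt{L/N}$ |
| $N^{1/5}\le L\le N^{3/5}$ | $\sqrt{L/N}$ | $N^{-2/5}$ |
| $N^{3/5}\le L\le N$ | $\sqrt{L/N}$ | $L/N$ |

The test run on $V$ needs $N\gg nL$ for vanishing inflation. With a learned summary, $N\gg\min\{nL,\ n^{5/4}+L\sqrt n\}$ is necessary and sufficient. At $L=n^{3/4}$, the requirement falls from $n^{7/4}$ to $n^{5/4}$.

### 3.3 Product bounds and categorical outcomes

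The sharpest bounds of Li and Liu, their Theorems 3 and 4, concern two particular statistics and Gaussian $X$. Applied to a summary $W$, they contain the term $\sqrt n\,\mathcal B$, where

$$\mathcal B=\|u-\mathbb E[u\mid W]\|_2\,\|v-\mathbb E[v\mid W]\|_2+\|\mathbb E[u\mid W]-t_W\|_2$$

and $t_w$ is the mean of $\rho(\cdot\mid w)$. Optimizing this expression over summaries does not recover (2).

**Proposition 1.** In the discrete class, every rule has $\sup\mathbb E\mathcal B\ge c\min\{\varepsilon,N^{-1/3}\}$.

The restriction to one-parameter families cannot simply be dropped.

**Proposition 2.** Fix an integer $b\ge2$ and put $\beta=6/\log_2b$. There is a class of null laws with the following properties. The covariate $Z=V$ is uniform on at most $N^{1/3}$ points, $X$ is binary, and $Y=S$ has $b+2$ levels and a known conditional law. All conditional probabilities are bounded below in terms of $b$. Over this class, every rule has

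$$\sup\mathcal I\ge c_b\min\big\{1,\ \sqrt n\,N^{-(1+\beta)/(3+2\beta)}\big\}.$$

Here the squared regression error is $O(N^{-2/3})$. Yet the exponent is below $2/5$ once $b>64$, and it tends to $1/3$ as $b\to\infty$.

## 4 Discussion

**Power.** Merging preserves the average conditional covariance $\vartheta=\mathbb E\operatorname{Cov}(X,Y\mid V)$. For binary variables,

$$\mathbb E[(X-t_W)Y]=\vartheta+\mathbb E\big[(u-t_W)\,\mathbb E[Y\mid V]\big].$$

The last term is $O_P(\sigma^2+N^{-2/5})$ by (A1), whose proof does not use the null. Take $T=|\sum_i(X_i-t_{W_i})Y_i|$ and fix $M$. By Chebyshev's inequality, the power tends to one when $|\vartheta|\gg n^{-1/2}+\sigma^2+N^{-2/5}$. Merging can hide effects that change sign within a stratum, and we make no claim of efficiency.

**Scope of the lower bounds.** They concern the kind of guarantee given by (1): independent resampling from a fitted law, with the supremum over statistics taken after fitting. They do not cover a single fixed statistic, permutation schemes, or the transformed Maxway CRT.

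**Open questions.** The constants in Theorem 2 are large, and we do not know whether $\eta$ can be zero. We also do not know the optimal exponent for a categorical outcome with three or more levels.

## Appendix A: Proofs

### A.1 Three lemmas

Given the fitted rule, let $P$ be the law of $(X,Y,W)$. Let $Q$ be the law obtained by redrawing $X$ from $\rho(\cdot\mid W)$. Write $\iota=\sup_T\mathbb P(\text{reject})-\alpha$, so that $\mathcal I=\mathbb E\iota$. The first lemma is a finite-$M$ form of the bounds of Berrett et al. (2020).

**Lemma 1.** $c\min\{1,\sqrt n\,d_{\rm TV}(P,Q)\}\le\iota\le d_{\rm TV}(P^n,Q^n)$.

*Proof.* Under $Q^n$ the rejection probability is exactly $\alpha$, by exchangeability. This gives the upper bound.

For the lower bound, let $T$ be the indicator of $\{dP^n>dQ^n\}$. Put $k_0=\alpha(M+1)$, and let $H$ count the copies with $T=1$. Given $H$, the rejection probability is $\min\{1,k_0/(H+1)\}$ if the observed $T$ is 1. It is $(k_0-H)_+/(M+1-H)$ otherwise. The difference is at least $\min(\alpha,1-\alpha)$.

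The pair $(\mathbf y,\mathbf W)$ has the same law under $P^n$ and $Q^n$. Given this pair, $H$ is independent of $\mathbf x$, and $\{T=1\}$ is at least as likely under $P^n$ as under $Q^n$. Hence $\iota\ge\min(\alpha,1-\alpha)\,d_{\rm TV}(P^n,Q^n)$.

Now take an event whose probabilities under $P$ and $Q$ differ by $\tau=d_{\rm TV}(P,Q)>0$. Count its occurrences in the first $m=\min(n,\lfloor\tau^{-2}\rfloor)$ observations. If the event has probability $p$, the characteristic function of the count at $t=m^{-1/2}$ is $z^m$, where $z=1-p+pe^{it}$. We have $|z|^2\ge1-t^2/4$ and $\partial_p\arg z=\sin t/|z|^2$.

So the two characteristic functions have squared modulus at least $3/4$. Their arguments differ by an amount in $[\frac56\sqrt m\tau,\frac43]$. It follows that $d_{\rm TV}(P^n,Q^n)\ge c\sqrt m\tau\ge c'\min\{1,\sqrt n\tau\}$. ∎

For a weight $a$, put $p(a)=\mathbb Ea(V)$ and $\mathbb E_a[\,\cdot\,]=\mathbb E[a\,\cdot\,]/p(a)$. Let $A(t)$ and $B(t)$ be the maps $f_t/\sqrt{f_*}$ for $F$ and $G$.

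**Lemma 2.** Under the null and Assumption 1, strata $a_w$ with $\rho(\cdot\mid w)=F_{t_w}$ satisfy

$$\iota\le2\,\mathbb E[\Delta_x\Delta_y]+\Big(n\sum_wp(a_w)\chi_w^2\Big)^{1/2},\qquad\chi_w=\big\|\mathbb E_{a_w}[(A(u)-A(t_w))\otimes B(v)]\big\|.$$

*Proof.* The first step is due to Li and Liu. Given $\mathbf V$, the joint density of $(\mathbf x,\mathbf y)$ minus the product of its marginals is

$$\mathbb E\big[(f_{\mathbf x|\mathbf Z}-f_{\mathbf x|\mathbf V})(f_{\mathbf y|\mathbf Z}-f_{\mathbf y|\mathbf V})\mid\mathbf V\big].$$

Its $L^1$ norm is at most $4\,\mathbb E[\Delta_x\Delta_y\mid\mathbf V]$. So at a cost of $2\,\mathbb E[\Delta_x\Delta_y]$ in total variation, we may assume $X\perp Y\mid V$.

Given $W=w$, the density of $Q$ is at least the product of the two functions $f_*$. Hence $\chi^2(P\|Q)\le\sum_wp(a_w)\chi_w^2$. Now use $\mathrm{KL}\le\chi^2$, Pinsker's inequality and Lemma 1. ∎

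Put $m(a)=\mathbb E[a\,\phi(u,v)]$, $\mu(a)=m(a)/p(a)$ and $e(a)=\|\hat m(a)-m(a)\|/\sqrt{p(a)}$. A piece with $p(a)=0$ has $\hat m(a)=0$ almost surely, and we set $e(a)=0$.

**Lemma 3.** Condition on everything computed before a batch of size $N'$, including finitely many weights $a_i$. Let $a=\sum_i\theta_ia_i$, where the $\theta_i\ge0$ may depend on the batch. Then:

1. $\sqrt{p(a)}\,\|\hat\mu(a)-\mu(a)\|+\big|\sqrt{\hat p(a)}-\sqrt{p(a)}\big|\le Ce(a)$.
2. $e(a)^2\le\sum_i\theta_ie(a_i)^2$.
3. $\mathbb Ee(a_i)^2\le C/N'+C\,\mathbb E[a_i\zeta^2]$.

*Proof.* Since $\phi$ contains the constant monomial, $|\hat p-p|\le e\sqrt p$. This bounds the second term in part 1. If $\hat p<p/2$, then $e\ge\sqrt p/2$, and clipping bounds the first term. Otherwise use

$$\hat m/\hat p-\mu=\{\hat m-m-\mu(\hat p-p)\}/\hat p.$$

Part 2 is the Cauchy–Schwarz inequality.

For part 3, the total variance of $\hat m(a_i)$ is at most $Cp(a_i)/N'$. Taylor's theorem gives $\|\mathbb E[\Phi\mid V]-\phi(u,v)\|\le C\zeta$. So the squared bias is at most $C(\mathbb E[a_i\zeta])^2\le Cp(a_i)\,\mathbb E[a_i\zeta^2]$. ∎

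### A.2 Proof of Theorem 1

We may assume that $N$ exceeds a constant. The batch sizes sum to less than $N/2$.

In step 3 we have $\hat c(a)>0>\hat c(a')$, so both pieces have $\hat p>0$. The intermediate value theorem along the path $(1,0)\to(1,1)\to(0,1)$ supplies $(\theta,\theta')$. Each merge exhausts a piece, so step 3 ends. The remaining pieces then all have one type. Therefore $r_{j+1}\le r_j/2$, and $r_j\le2^{-j}$ pointwise.

Since $A$ and $B$ are affine,

$$\chi_w\le C\big(|\mathbb E_{a_w}u-t_w|+|\operatorname{Cov}_{a_w}(u,v)|\big).$$

We claim that each stratum of round $j$ satisfies

$$p(a_w)\chi_w^2\le C\big(e(a_w)^2+p(a_w)K_j^{-4}+\mathbb E[a_w\zeta^2]\big).$$

Part 1 of Lemma 3 controls the error in $t_w$. It also controls the covariance when $\hat c=0$, which covers step 3. For a plus piece output in step 2, it gives $\sqrt{p(a_w)}\operatorname{Cov}_{a_w}(u,v)\le Ce(a_w)$. In the other direction, (3) gives

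$$\operatorname{Cov}_{a_w}(u,v)\ge-\tfrac14\operatorname{Var}_{a_w}(u-v)\ge-C\big(K_j^{-2}+\mathbb E_{a_w}\zeta\big).$$

Minus pieces are symmetric, and Jensen's inequality proves the claim.

Round $j$ starts from $2K_j$ pieces, and each is used with total coefficient at most one. By parts 2 and 3 of Lemma 3, its expected contribution to $\sum_wp(a_w)\chi_w^2$ is at most

$$C\Big(\frac{K_j}{N_j}+2^{-j}K_j^{-4}+2^{-j}\sigma^4\Big)\le C'\,2^{-j/16}\big(N^{-4/5}+\sigma^4\big).$$

The last stratum contributes at most $C2^{-J}\le CN^{-4/5}$. Thus

$$\mathbb E\sum_wp(a_w)\chi_w^2\le C(\sigma^4+N^{-4/5}),\tag{A1}$$

and Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

Fix an integer $q\ge2$ and a multiple $k$ of $q$, to be chosen in terms of $\eta$. Constants in this proof may depend on both. Set

$$R=\big\lfloor\min(\sigma^{-1},N^{1/5})^{1/k}\big\rfloor,\qquad K=R^k.$$

We may assume that $R$ exceeds a constant, since otherwise the theorem is trivial. Outside an event of probability $1/N$, both pilot errors are at most $1/K$.

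For $0\le j\le i\le k$, a *box of type $(i,j)$* is a cell of the grid on $[0,1]^2$ with width $R^{-i}$ and height $R^{-j}$. Boxes of type $(k,k)$ are *pixels*. A law on $[0,1]^2$ *fits* a box if it is supported within sup-distance $1/K$ of that box. The *defect* of a law is

$$\operatorname{def}=|\operatorname{Var}(u)|+\sum_{l=1}^{q-1}|\operatorname{Cov}(u,v^l)|.$$

We also regard it as a function of the moment vector $\mu$. This function is bounded and Lipschitz on the unit cube.

**Lemma 4.** Let $R$ be large in terms of $q$ and $k$, and let $\nu$ be a probability measure on the pixels. There are at most $q+2$ disjoint boxes, each of mass at least $1/(KR^6)$, with the following property. For any choice of one fitting law for each box, some mixture of these laws has defect at most $CR^{2q+2}K^{-2}$.

*Proof. Step 1: choosing the boxes.* A box of type $(i,j)$ with $i<k$ has an $R\times R$ array of *children* of type $(i+1,j+1)$. A child is *light* if it has less than $R^{-3}$ times the mass of its parent. A non-light child is *central* if it has non-light siblings $D_0,\dots,D_q$ such that:

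* the row index increases by at least 4 from $D_i$ to $D_{i+1}$;
* $D_i$ lies at least 4 columns to its right for even $i$, and at least 4 columns to its left for odd $i$.

The Marcus–Tardos theorem states that for each permutation matrix $\Pi$ there is a constant $c_\Pi\ge1$ with the following property. Every $R\times R$ zero-one matrix with more than $c_\Pi R$ ones has a submatrix with ones wherever $\Pi$ has them.

Take $\Pi$ of size $q+2$, with the entries in its first $q+1$ rows alternately to the right and left of the entry in its last row. Apply the theorem to the children that are neither light nor central, separately in each of the 16 classes of positions modulo 4. A copy of $\Pi$ would make one of them central. So each parent has at most $\kappa_0R$ such children, where $\kappa_0=16c_\Pi$.

A box of type $(k,j)$ has *ancestors* of types $(k-j+l,l)$ for $0\le l\le j$, the last being the box itself. Call it *plain* if no ancestor with $l\ge1$ is light or central. There are at most $R^{k-j}(\kappa_0R)^j\le\kappa_0^kK$ plain boxes of type $(k,j)$. Discard the following boxes:

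* (a) all light children, of total mass at most $k^2/R$;
* (b) all plain boxes of mass below $1/(KR)$, of total mass at most $(k+1)\kappa_0^k/R$;
* (c) all boxes of type $(k,j)$, $j\ge1$, with less than $R^{-2}$ times the mass of the enclosing box of type $(k,j-1)$, of total mass at most $k/R$.

For large $R$, some pixel lies in no discarded box. Let $E_j$ be the box of type $(k,j)$ that contains it. If $\nu(E_k)\ge1/(KR)$, take $E_k$ alone, since every law that fits it has defect $O(K^{-2})$.

Otherwise let $j$ be the first index with $\nu(E_j)<1/(KR)$. By (b), $E_j$ is not plain, so $j\ge1$. By (c), $\nu(E_j)\ge1/(KR^3)$. By (a), some ancestor of $E_j$ is central. We take $E_j$ and the siblings $D_0,\dots,D_q$ of that ancestor. Each $D_i$ has mass at least $R^{-3}\nu(E_j)$.

*Step 2: cancelling the moments.* Let the central ancestor have width $\ell_1$ and height $\ell_2$, both at least $1/K$. Then $E_j$ has width $1/K$ and height $\ell_2/(K\ell_1)\ge1/K$. Let $\lambda$ fit $E_j$, let $\lambda_i$ fit $D_i$, and put $t=\mathbb E_\lambda u$.

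On the support of $\lambda_i$ we have $\ell_1\le(-1)^i(u-t)\le3R\ell_1$. The $v$-ranges of the $\lambda_i$ lie in increasing intervals separated by at least $\ell_2$. These intervals and the $v$-range of $\lambda$ lie in one interval $I_0$ of length $3R\ell_2$.

On polynomials $\pi$ of degree less than $q$, define

$$\Lambda(\pi)=\mathbb E_\lambda[(u-t)\pi(v)],\qquad\Lambda_i(\pi)=\mathbb E_{\lambda_i}[(u-t)\pi(v)].$$

Suppose that $\Lambda_i(\pi)\ge-1$ for all $i$. The mean value theorem for integrals gives a point $\xi_i$ in the $i$th interval with $(-1)^i\pi(\xi_i)\ge-1/\ell_1$. The $q$th divided difference of $\pi$ vanishes, so

$$\sum_{i=0}^q\frac{(-1)^i\pi(\xi_i)}{\prod_{l\ne i}|\xi_i-\xi_l|}=0.$$

The denominators are within a factor $(3R)^q$ of each other. Hence $|\pi(\xi_i)|\le q(3R)^q/\ell_1$ for every $i$. Lagrange interpolation then gives $|\pi'|\le CR^{2q}/(\ell_1\ell_2)$ on $I_0$. Since $\Lambda(\pi)=\operatorname{Cov}_\lambda(u,\pi(v))$,

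$$|\Lambda(\pi)|\le\frac3K\cdot\frac{3\ell_2}{K\ell_1}\cdot\frac{CR^{2q}}{\ell_1\ell_2}=\frac{9CR^{2q}}{K^2\ell_1^2}=:\Theta.$$

By the bipolar theorem, $\Lambda/\Theta$ lies in the convex hull of $0,-\Lambda_0,\dots,-\Lambda_q$. So there are $\theta_i\ge0$ with $\sum_i\theta_i\le\Theta$ and $\Lambda+\sum_i\theta_i\Lambda_i=0$.

Under the mixture proportional to $\lambda+\sum_i\theta_i\lambda_i$, the mean of $u$ is $t$ and all covariances in the defect vanish. The variance of $u$ is at most $9K^{-2}+\Theta(3R\ell_1)^2\le C'R^{2q+2}K^{-2}$. ∎

**The rule.** Use a quarter of the auxiliary data to form the empirical law of the pixel containing $(\hat u,\hat v)$. Add mass $K^{-2}$ to every pixel and call the result $\nu$. Since $K^2\le N^{2/5}$, Chernoff's bound shows that, with probability at least $1-C/N$, every pixel has true probability at most twice its $\nu$-mass.

All weights below are functions of the pixel, and we write $\nu(a)=\int a\,d\nu$. Divide the square into $K^{1/q}$ equal horizontal bands, and put $\kappa=1/(2K^{1+1/q}R^6)$. Start from $r=1$ and perform $J=\lceil(8q+16)\log K\rceil$ rounds, stopping early if $r=0$. Each round has two steps.

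1. Set $r'=r$. While $\nu(r')>\nu(r)/2$, apply Lemma 4 to the normalized restriction of $r'\nu$ to its heaviest band. For each box obtained, cut out a multiple of $r'\mathbf 1_{\text{box}\cap\text{band}}$ of $\nu$-mass exactly $\kappa\nu(r)$, and subtract it from $r'$. The pieces from one application of the lemma form a *bundle*.
2. Take a fresh batch of size $\lfloor N/(4J)\rfloor$. For each bundle $(a_i)$, output the stratum $a=\sum_i\theta_ia_i$ that minimizes $\hat\Psi(a)=\sqrt{\hat p(a)}\operatorname{def}(\hat\mu(a))$ over $\theta_i\in[0,1]$ with $\max_i\theta_i=1$. Set $t_w=\hat\mu_u(a)$ and subtract $a$ from $r$.

The final $r$ is a last stratum, with $t_w=0$.

**Analysis.** A round creates at most $1/\kappa$ pieces. They carry at least half of $\nu(r)$, and at least one whole piece of each bundle is output. So each round multiplies $\nu(r)$ by at most $1-1/(2q+4)$. The last stratum therefore has probability at most $4K^{-4}$.

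Put $\Psi(a)=\sqrt{p(a)}\operatorname{def}(\mu(a))$. Lemma 3 gives $|\hat\Psi(a)-\Psi(a)|^2\le C\sum_ie(a_i)^2$ for all candidates $a$ from a bundle.

The law of $(u,v)$ under each piece fits its box. By Lemma 4, some candidate has defect at most $CR^{2q+2}K^{-2}$. If instead a piece has probability zero, that piece alone is a candidate with $\Psi=0$. In either case the chosen stratum satisfies

$$\Psi(a_w)^2\le C\sum_i\big\{p(a_i)R^{4q+4}K^{-4}+e(a_i)^2\big\}.\tag{A2}$$

Let $\bar u=\mathbb E_{a_w}u$. In $L^2$,

$$A(u)-A(t_w)=(u-\bar u)A'(\bar u)+O\big((u-\bar u)^2+|\bar u-t_w|\big).$$

On this stratum, $v$ ranges over an interval of length at most $3K^{-1/q}$. There $B(v)$ is within $C/K$ of a polynomial of degree less than $q$ with bounded coefficients in $L^2$. Since $\mathbb E_{a_w}|u-\bar u|/K\le\operatorname{Var}_{a_w}(u)+K^{-2}$, we obtain

$$\chi_w\le C\big(|\bar u-t_w|+\operatorname{def}(\mu(a_w))+K^{-2}\big).$$

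Combine this with (A2), Lemma 3 and $N\ge K^5$. Given the two good events,

$$\mathbb E\sum_wp(a_w)\chi_w^2\le CJ\Big(R^{4q+4}K^{-4}+\frac J{\kappa N}\Big)\le C(\log K)^2K^{-4+1/q+(4q+6)/k}.$$

Choose $q$ and then $k$ so large that this is at most $CK^{-4(1-\eta)}$. We have $K^{-2}\le C(\sigma^2+N^{-2/5})$, and the bad events add at most $C/N$ to the inflation. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

Fix the law of $V$ and divide its range into $m$ blocks of equal probability. Put

$$\omega(V)=\sum_{j=1}^m\omega_j\psi_j(V),$$

where the $\omega_j$ are independent uniform signs. The function $\psi_j$ is supported on block $j$, with $|\psi_j|\le1$ and $\mathbb E\psi_j^2\ge c/m$. In the discrete class, $V$ is uniform on $\{1,\dots,m\}$ and the $\psi_j$ are indicators. In the Hölder class, they are translates of a rescaled smooth bump. A subscript $w$ denotes conditioning on $W=w$, with the signs and the fitted rule held fixed.

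**Lemma 5.** Suppose that flipping one sign changes the law of the data read by the rule by at most $1/2$ in total variation. Let $f=f_0+\delta\omega$, with $f_0$ nonrandom. Let $\varrho_w$ be determined by the fitted rule and $w$. Then, for $0<\gamma\le\delta$,

$$\mathbb E\min\big\{\gamma,\ |\mathbb E_Wf-\varrho_W|+\gamma\operatorname{Var}_W(\omega)\big\}\ge c\gamma,$$

where the expectation includes the signs.

*Proof.* Let $\hat\omega_w$ be $(\varrho_w-\mathbb E_wf_0)/\delta$, clipped to $[-1,1]$. Given the fitted rule, the law of $(V,W)$ does not depend on the signs. So $\hat\omega_W$ is computed from the data, $V$ and independent noise.

The hypothesis gives $\mathbb E\big|\mathbb E[\omega_j\mid\text{data}]\big|\le1/2$. Hence $\mathbb E\operatorname{Var}(\omega_j\mid\text{data})\ge1/2$, and

$$\mathbb E(\omega(V)-\hat\omega_W)^2\ge\tfrac12\sum_j\mathbb E\psi_j^2\ge c.$$

On the other hand,

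$$\mathbb E_w(\omega-\hat\omega_w)^2\le4\min\big\{1,\ |\mathbb E_wf-\varrho_w|/\gamma+\operatorname{Var}_w(\omega)\big\}.$$

Taking expectations proves the lemma. ∎

Neither family is constant. So there are events $E_X,E_Y$ such that $F_t(E_X)$ and $G_t(E_Y)$ have positive derivative at interior points $u_0$ and $v_0$. Use the local coordinates

$$\tilde u=F_u(E_X)-F_{u_0}(E_X),\qquad\tilde v=G_v(E_Y)-G_{v_0}(E_Y).$$

These maps have smooth local inverses. Any $\tilde u,\tilde v$ that are small enough, in Hölder norm for the Hölder class, therefore define a law in the class.

Smoothness also gives $\mathrm{KL}(F_t\|F_{t'})\le C(t-t')^2$, and likewise for $G$. Hence perturbations of size $\delta\le c_2\sqrt{m/N}$ satisfy the hypothesis of Lemma 5 when $c_2$ is small.

Let $\tau_w$ be the total variation distance between $P$ and $Q$ given $W=w$. Put $\varrho_w=\rho(E_X\mid w)-F_{u_0}(E_X)$. Comparing the probabilities of $E_X$ and of $E_X\times E_Y$ gives

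$$|\mathbb E_w\tilde u-\varrho_w|\le\tau_w,\qquad|\operatorname{Cov}_w(\tilde u,\tilde v)|\le2\tau_w.$$

Suppose that $\tilde u=f_0+\delta\omega$ and that, for some $\gamma\le\delta$,

$$\gamma\operatorname{Var}_w(\omega)\le2\tau_w\quad\text{for almost all }w.\tag{A3}$$

Lemma 5 and Jensen's inequality give $\mathbb E\min\{\gamma,d_{\rm TV}(P,Q)\}\ge c\gamma$. For all $x\ge0$ we have $\min(1,\sqrt nx)\ge\min(1,\sqrt n\gamma)\min(\gamma,x)/\gamma$. Lemma 1 therefore yields

$$\sup\mathcal I\ge c\min\{1,\sqrt n\,\gamma\}.\tag{A4}$$

It remains to verify (A3) in each case.

*The floor.* In the discrete class, take $m=\min(L,\lfloor N^{1/5}\rfloor)$ and $z=V/m$. In the Hölder class, let $z$ be the first coordinate of $V$, and take $m=\lfloor N^{1/5}\rfloor$ slabs, with bumps that depend only on $z$. Set

$$\tilde u=c_1z+\delta\omega,\qquad\tilde v=c_1z,\qquad\delta=c_2\sqrt{m/N}\le c_2m^{-2},$$

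with $c_1$ small and $c_2$ much smaller. In the Hölder case, $\delta\omega$ has $C^2$ norm at most $Cc_2$, so these laws belong to the class.

In both cases $\omega$ is a $Cm$-Lipschitz function of $z$. For any two values of $V$, with primes marking the second,

$$(\tilde u-\tilde u')(\tilde v-\tilde v')\ge\tfrac12c_1^2(z-z')^2\ge\delta(\omega-\omega')^2.$$

Averaging over two independent draws given $W=w$ gives $\operatorname{Cov}_w(\tilde u,\tilde v)\ge\delta\operatorname{Var}_w(\omega)$. So (A3) holds with $\gamma=\delta\ge c\min\{\varepsilon,N^{-2/5}\}$.

*The squared error.* Take $m=L$ points or $m=\lceil N^{1/(2s+d)}\rceil^d$ cubes. Set $\delta=c_2\varepsilon$ and $\tilde u=\tilde v=\delta\omega$. Then $\delta\le c_2\sqrt{m/N}$, and in the Hölder case the norm of $\delta\omega$ is at most $C\delta m^{s/d}\le C'c_2$. Now (A3) holds with $\gamma=\delta^2$.

The larger of $\varepsilon^2$ and $\min\{\varepsilon,N^{-2/5}\}$ is at least $\varepsilon_\star/2$. This proves the first claim.

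*Restricted rules.* Keep the last construction. If $W=V$, then $\operatorname{Var}_w(\omega)=0$, and (A3) holds with $\gamma=\delta$. In the discrete class, if the rule ignores $S$, change $\tilde v$ to $c_1\omega$. The data read by the rule are unaffected, and (A3) holds with $\gamma=c_1\delta$. ∎

### A.5 Proof of Corollary 1

In the discrete class, use cell means as pilots. In the Hölder class, use the empirical projection onto piecewise linear functions on $\lceil N^{1/(2s+d)}\rceil^d$ cubes. Clip the pilots to $[0,1]$.

The standard bias bound and the inequalities of Rosenthal and Bernstein give $\mathbb E\zeta^2\le C\varepsilon^4$. They also give $\|\zeta\|_\infty\le C\varepsilon^2\log^2N$ with probability at least $1-1/N$.

The rule $W=V$, $\rho=F_{\hat u}$ has $\mathcal I\le C\sqrt n\,\varepsilon$, by Lemma 1 and Pinsker's inequality. Use this rule when $\varepsilon\le N^{-2/5}$, and Theorem 1 or 2 otherwise. Theorem 3 gives the lower bound. ∎

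### A.6 Proof of Proposition 1

Let $V$ be uniform on $\{1,\dots,m\}$, with $m=\min(L,\lfloor N^{1/3}\rfloor)$. Put $\delta=c_2\sqrt{m/N}\le c_2/m$. Let $u=\frac14+\frac V{2m}+\delta\omega$, and let $v$ be the fractional part of $V\sqrt2$.

For $i\ne j$ we have $|u(i)-u(j)|\ge|i-j|/(4m)$. We also have $|v(i)-v(j)|\ge1/(4|i-j|)$, because $|2l^2-l'^2|\ge1$ for integers $l\ne0$ and $l'$. Let $V,V'$ be independent given $W=w$. By Cauchy–Schwarz, for small $c_2$,

$$\operatorname{sd}_w(u)\operatorname{sd}_w(v)\ge\tfrac12\mathbb E_w|u-u'||v-v'|\ge\frac{\mathbb P_w(V\ne V')}{32m}\ge\delta\operatorname{Var}_w(\omega).$$

A second use of Cauchy–Schwarz gives

$$\mathbb E\mathcal B\ge\mathbb E\big[\delta\operatorname{Var}_W(\omega)+|\mathbb E_Wu-t_W|\big].$$

By Lemma 5 with $f=u$ and $\gamma=\delta$, this is at least $c\delta\ge c'\min\{\varepsilon,N^{-1/3}\}$. ∎

### A.7 Proof of Proposition 2

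We order $m$ points in $\mathbb R^{b+1}$ so that every initial segment is separated from the rest with margin of order $m^{-\beta}$. The construction is a discrete lift to a Heisenberg group, suggested by the fractal vertical curves of Antonelli and Young (2024). It uses none of their results.

Let $m=b^k$ be the largest power of $b$ with $m^{3+2\beta}\le N$, and let $V$ be uniform on $\{0,\dots,m-1\}$. Write $i_1,\dots,i_k$ for the base-$b$ digits of $i$, most significant first. Define

$$x_a(i)=\sum_l8^{-l}\mathbf 1\{i_l=a\}\quad(0\le a<b),\qquad x_b(i)=\sum_{l<l'}8^{-l-l'}\operatorname{sgn}(i_l-i_{l'}).$$

Put $\mathbb P(Y=a\mid V=i)=1/(b+2)+c_1x_a(i)$ for $0\le a\le b$, with $c_1$ small in terms of $b$. The last level takes the remaining probability. Let

$$\Gamma(i,j)=\sum_{l,l'}8^{-l-l'}\operatorname{sgn}(i_l-j_{l'})+x_b(i)-x_b(j).$$

This function is antisymmetric. For fixed $j$, it is affine in $(x_a(i))_{a\le b}$, with bounded coefficients.

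The terms of $\Gamma$ that belong to a pair $l<l'$ sum to $8^{-l-l'}$ times

$$\operatorname{sgn}(i_l-j_{l'})+\operatorname{sgn}(i_{l'}-j_l)+\operatorname{sgn}(i_l-i_{l'})-\operatorname{sgn}(j_l-j_{l'}).$$

This vanishes when $i_l=j_l$. If $i>j$ and their digits first differ at position $l_0$, then

$$\Gamma(i,j)\ge64^{-l_0}\Big(1-\frac1{63}-\frac47\cdot\frac{64}{63}\Big)\ge\tfrac13m^{-\beta}.$$

Let $u=\mathbb P(X=1\mid V)=\frac14+\frac V{2m}+\delta\omega$, with $\delta=c_2\sqrt{m/N}\le c_2m^{-1-\beta}$. Then $u$ increases in steps of at least $1/(4m)$.

If $V$ is constant given $W=w$, then (A3) is trivial. Otherwise put $t=\mathbb E_wu$ and choose $j$ with $u(j)\le t<u(j+1)$. The function $\ell(i)=\Gamma(i,j)+\Gamma(i,j+1)$ is at most $-m^{-\beta}/3$ for $i\le j$, and at least $m^{-\beta}/3$ for $i>j$. Hence

$$\operatorname{Cov}_w(u,\ell)\ge\tfrac13m^{-\beta}\,\mathbb E_w|u-t|\ge\frac{\operatorname{Var}_w(\omega)}{48\,m^{1+\beta}}.$$

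As in Appendix A.4, $|\operatorname{Cov}_w(u,\mathbb P(Y=a\mid V))|\le2\tau_w$ for each level $a$. So the left side is at most $C_b\tau_w$. For small $c_2$, (A3) holds with $\gamma=\delta\ge c_bN^{-(1+\beta)/(3+2\beta)}$. The derivation of (A4), with $E_X=\{1\}$, completes the proof. ∎
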